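# When and Why One Noisy Direction Is Free: A Complexity-Theoretic Separation from SignSGD and Muon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-based optimizers gain the most over SGD when gradient noise is concentrated, yet their $\epsilon^{-4}$ complexity term still pays in full for the noisiest direction. We ask whether every algorithm must pay this price. Suppose the noise has level $\sigma$ along $k$ known directions and total level $\tau$ elsewhere. For $k=1$, we find an $\epsilon$-stationary point of an $L$-smooth function with initial gap $\Delta$ using
$$\widetilde O\Big(\frac{L\Delta}{\epsilon^2}+\frac{\sigma^2}{\epsilon^2}+\frac{\tau^2L\Delta}{\epsilon^4}\Big)$$
stochastic gradients, in any dimension. The hidden factor is polylogarithmic in $\sigma/(\tau+\epsilon)$, and the bound is optimal up to this factor in high-dimensional Euclidean geometry. In particular, a single noisy coordinate gives complexity $\widetilde\Theta(\epsilon^{-2})$. To merely visit a stationary point, the noisy partial derivative need not be observed at all. By contrast, additive Gaussian noise in $k$ coordinates forces $\Omega(\epsilon^{-4+2/k})$ queries for every randomized algorithm. Noise in a fixed subspace therefore leaves the dimension-free exponent unchanged exactly when the subspace has dimension at most one.

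## 1 Introduction

The advantage of SignSGD (Bernstein et al., 2018) and Muon (Jordan et al., 2024) over SGD has recently been traced to anisotropic gradient noise. Under $\ell_\infty$-smoothness with coordinate noise levels $\sigma_1\ge\sigma_2\ge\cdots$, Tao et al. (2026a) show that the stochastic term of SignSGD is $\Theta(\|\boldsymbol\sigma\|_1^2L\Delta\epsilon^{-4})$. Tao et al. (2026b) extend this to momentum and to Muon, and show that the speedup over SGD grows with the concentration of the noise.

Their lower bounds concern specific algorithms. Those with momentum also require at least two noisy directions, which leaves out the most concentrated noise of all. This raises two questions: what is the intrinsic cost of one dominant noise direction, and does anything change at two?

One might expect no saving. A single unreliable partial derivative can spoil every step, and the noise in the $\Omega(\epsilon^{-4})$ instance of Arjevani et al. (2023) already has rank one at each point. Its direction, however, changes along the run. We show that this is essential.

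### 1.1 Problem Geometry and Spiked Noise

Write the variable as $z=(x,y)$. The block $x\in\mathbb R^k$ has noise level $\sigma$, and the block $y$, of arbitrary dimension, has noise level $\tau$. Integrating $y$-derivatives compares two points with the same $x$ at a cost independent of $\sigma$. It gives no comparison between different values of $x$, since adding any function of $x$ to $f$ leaves $\nabla_yf$ unchanged.

When $k=1$, these restricted comparisons suffice. A path that reverses its direction in $x$ must revisit an earlier value of $x$, and there its progress can be checked.

### 1.2 Main Contributions

For one dominant direction, the complexities compare as follows.

| SignSGD / Muon | This work |
|:-:|:-:|
| $\Theta\Big(\dfrac{L\Delta}{\epsilon^2}+\dfrac{(\sigma+\tau)^2L\Delta}{\epsilon^4}\Big)$ | $\widetilde O\Big(\dfrac{L\Delta+\sigma^2}{\epsilon^2}+\dfrac{\tau^2L\Delta}{\epsilon^4}\Big)$ |

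1. **The noisiest direction costs only logarithms in the $\epsilon^{-4}$ term.** Theorem 1 holds in the $\ell_\infty$, Euclidean and operator-norm geometries. It uses no function values, shared random seeds or higher-order smoothness.
2. **One partial derivative can be discarded.** Under the best-iterate criterion of Tao et al., the complexity does not depend on $\sigma$ at all (Theorem 2).
3. **A second direction costs a polynomial factor.** For $k=2$ and small $\epsilon$, every algorithm needs $\Omega(\sigma(\tau+\epsilon)L\Delta\epsilon^{-4})$ queries (Theorem 3). The rate of the sign methods can still be beaten in this case (Theorem 5), although our bounds for $k\ge2$ do not match.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the tight bounds for one direction, and Section 5 contrasts them with two. Full proofs are in the appendices.

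## 2 Related Work

**Structured noise.** SGD needs $O(L\Delta\epsilon^{-2}+VL\Delta\epsilon^{-4})$ queries in Euclidean geometry, where $V$ is the total variance (Ghadimi and Lan, 2013). Coordinate-wise and matrix-valued analyses replace $V$ by other norms of the noise profile (Bernstein et al., 2018; Tao et al., 2026a,b). In our model, all these bounds contain $\sigma^2L\Delta\epsilon^{-4}$, and we know of no earlier dimension-free bound that avoids this term. Chayti et al. (2026) study partially known gradients and use function evaluations to recover the missing part. Our additive $\sigma^2/\epsilon^2$ term parallels the convex result of Foster et al. (2019).

**Low-dimensional search.** Trapping and bisection methods beat gradient descent when the *ambient* dimension is small (Vavasis, 1993; Bubeck and Mikulincer, 2020; Chewi et al., 2023; Hollender and Zampetakis, 2023). Zhou et al. (2026) implement trapping from exact gradients by randomized line integration. We borrow bisection on average slopes and line integration from this literature. Here the ambient dimension is unrestricted, so a separating surface cannot be searched.

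**Lower complexity bounds.** Carmon et al. (2020) prove the noiseless $\Omega(\epsilon^{-2})$ bound using a chain of hidden directions. Arjevani et al. (2023) delay each link with a Bernoulli mask to obtain $\Omega(\epsilon^{-4})$. We use both devices. To confine the dominant noise to $k$ fixed coordinates, we place each link behind a search problem in those coordinates.

## 3 Preliminaries

**General notation.** Let $\mathcal Y$ be a finite-dimensional normed space. On $\mathbb R^k\times\mathcal Y$ we use the norm $\|(x,y)\|=\max\{\|x\|_\infty,\|y\|\}$, whose dual is $\|(p,q)\|_*=\|p\|_1+\|q\|_*$. Constants may depend on $k$ but never on $\mathcal Y$.

### 3.1 Optimization Geometry

**Assumption 1 (Gap and smoothness).** For the initial point $z_{\rm in}$, we have $f(z_{\rm in})-\inf f\le\Delta$. For all $z,z'$, we have $\|\nabla f(z)-\nabla f(z')\|_*\le L\|z-z'\|$.

**Assumption 2 (Spiked noise).** Query $t$ returns $(g_t^x,g_t^y)=\nabla f(z_t)+(\xi_t^x,\xi_t^y)$. Conditionally on the history, including $z_t$, the noise has mean zero and
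$$\mathbb E(\xi^x_{t,i})^2\le\sigma^2\quad(i\le k),\qquad \mathbb E\Big\|\frac1B\sum_{r=t}^{t+B-1}\xi_r^y\Big\|_*^2\le\frac{\tau^2}{B}\quad(B\ge1).$$

Up to constant factors, this covers three standard settings.

- **Euclidean noise.** Here $\tau^2$ is the total variance outside the $k$ directions.
- **Coordinate-wise noise under $\ell_\infty$-smoothness.** Minkowski's inequality gives $\sigma=\sigma_1$ and $\tau=\sum_{i>k}\sigma_i$.
- **Matrix noise under operator-norm smoothness.** In suitable orthonormal bases, let the noise be $\nu e_1e_1^\top+N$. Both parts are conditionally centered, with $\mathbb E\nu^2\le\sigma_1^2$ and $\mathbb ENN^\top\preceq\Sigma^2$. Take $x=W_{11}$ and $y=W-xe_1e_1^\top$. Our norm is within a factor two of the operator norm. For $Z$ with columns in the range of $\Sigma$, we have $\|Z\|_*^2\le\|\Sigma\|_*\operatorname{Tr}(Z^\top\Sigma^+Z)$. This gives $\tau=\|\Sigma\|_*$ and $\sigma=\sigma_1+\tau$.

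The hard instances of Tao et al. (2026b) for Muon have diagonal noise, so they belong to the third class. A rank-one left covariance alone does not give $k=1$, because it permits noise throughout a row.

### 3.2 Evaluation Criteria

A point is $\epsilon$-stationary if $\|\nabla f(z)\|_*\le\epsilon$. We consider the task of *outputting* such a point with probability at least $3/4$. We also consider the best-iterate criterion of Tao et al.,
$$\mathcal R_T=\mathbb E\min_{t\le T}\|\nabla f(z_t)\|_*.$$
Algorithms know the splitting $(x,y)$ and the parameters. Throughout, $\epsilon^2\le L\Delta$.

## 4 Tight Upper and Lower Bounds for One Noisy Direction

### 4.1 Upper Bounds

**Theorem 1 (One noisy direction).** Let $k=1$. Under Assumptions 1 and 2, a randomized algorithm outputs an $\epsilon$-stationary point with probability at least $3/4$ using at most
$$C\Big(\frac{L\Delta}{\epsilon^2}+\frac{\sigma^2}{\epsilon^2}+\frac{\tau^2L\Delta}{\epsilon^4}\Big)\log^C\Big(e+\frac{\sigma}{\tau+\epsilon}\Big)$$
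queries, where $C$ is universal.

**Theorem 2 (One missing partial derivative).** In the same setting, an algorithm that never reads $g_t^x$ achieves $\mathcal R_T\le\epsilon$ with
$$T\le C\Big(\frac{L\Delta}{\epsilon^2}+\frac{\tau^2L\Delta}{\epsilon^4}\Big)\log^C\frac{eL\Delta}{\epsilon^2}.$$

**Proof sketch.** The algorithm builds *forks*. A fork is a pair of paths, one moving left in $x$ and one moving right, of which at least one descends unless a stationary point has been visited.

1. **The smallest fork.** Take a steepest-descent step in $y$ and try both signs in $x$.
2. **Extending without branching.** Build a small fork at the tip of each path. Its backward branch returns to an old value of $x$, where a cheap comparison is possible. If the comparison confirms the progress claimed since that earlier visit, we keep the new point. Otherwise we keep the forward branch.
3. **Paying for comparisons.** Integrating over a distance $bw$ to accuracy about $w$ costs about $b^{4/3}w^{2/3}$ queries. This is affordable for $b\approx w^{1/4}$. Fork sizes can thus grow from $w$ to $w^{5/4}$, and there are only $O(\log\log w)$ levels.
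4. **Locating the stationary point.** If neither path descends, binary search with the noisy derivative finds a smaller fork that also fails. Repeating this ends at a stationary point.

Appendix A gives the complete proof. ∎

### 4.2 Lower Bound

**Theorem 3 (Lower bound for $k$ directions).** For every $k\ge1$ there is $c_k>0$ with the following property. Let $\sigma\ge\tau+\epsilon$ and $\epsilon^2\le c_kL\Delta$, and let $\mathcal Y$ be Euclidean of sufficiently large dimension. Consider any randomized algorithm making at most
$$c_k\,\frac{(\tau+\epsilon)^2L\Delta}{\epsilon^4}\,\min\Big\{\Big(\frac{\sigma}{\tau+\epsilon}\Big)^{2/k},\ \frac{L\Delta}{\epsilon^2}\Big\}^{k-1}$$
queries. There is an instance satisfying Assumptions 1 and 2 on which, with probability at least $3/4$, all its queries and its output have gradient norm at least $2\epsilon$.

If $\tau=0$, the noise is additive i.i.d. Gaussian, and the result also holds for $\mathcal Y=\ell_\infty^d$ with $d$ sufficiently large.

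**Proof sketch.** A descending path passes through a sequence of boxes of side about $w$ in $x$, losing $O(w)$ in value per box. Each box hides a unit-size target, and the next direction in $y$ is revealed only there. The slope leading to the target depends on $x$ alone, so $\nabla_yf$ carries no information about it. In normalized units with $\tau=0$, finding a target costs either $w^k$ blind trials or $\sigma^2$ noisy measurements. We balance the two (Appendix B). ∎

### 4.3 Tight Complexity Characterization

**Theorem 4 (Tight complexity for one direction).** Under the hypotheses of Theorem 3 with $k=1$, the minimax complexity of outputting an $\epsilon$-stationary point is
$$\frac{L\Delta}{\epsilon^2}+\frac{\sigma^2}{\epsilon^2}+\frac{\tau^2L\Delta}{\epsilon^4},$$
up to constants and the logarithmic factor in Theorem 1.

**Proof.** Theorems 1 and 3 give everything except the lower bound $\sigma^2/\epsilon^2$. Take $f_\pm=\frac L2(x\mp2\epsilon/L)^2$, started at $x=0$, with Gaussian noise of variance $\sigma^2$. The two functions have disjoint $\epsilon$-stationary sets. Each query contributes $8\epsilon^2/\sigma^2$ to the KL divergence between the transcripts, so Pinsker's inequality gives $T\ge\sigma^2/(16\epsilon^2)$. ∎

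## 5 Complexity Separation Between One and Two Noisy Directions

### 5.1 Upper Bound for Two Directions

**Theorem 5 (Two noisy directions).** Let $k=2$ and $\sigma\ge\tau+\epsilon$. Under Assumptions 1 and 2, an algorithm achieves $\mathcal R_T\le\epsilon$ with
$$T=\widetilde O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\sigma^{8/5}(\tau+\epsilon)^{2/5}L\Delta}{\epsilon^4}\Big),$$
where $\widetilde O$ hides powers of $\log(e(L\Delta+\sigma^2)/\epsilon^2)$.

The proof, in Appendix C, keeps one candidate for each lattice value of $x$.

### 5.2 When and Why Noise Is Free

Table 1 collects the bounds for $\mathcal R_T\le\epsilon$ when $L=\Delta=\sigma=1$ and $\tau=0$.

| Noisy coordinates | Previous upper bound | Our upper bound | Our lower bound |
|:-:|:-:|:-:|:-:|
| $1$ | $O(\epsilon^{-4})$ | $\widetilde O(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ |
| $2$ | $O(\epsilon^{-4})$ | $\widetilde O(\epsilon^{-18/5})$ | $\Omega(\epsilon^{-3})$ |
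| $k\ge3$ | $O(\epsilon^{-4})$ | – | $\Omega(\epsilon^{-4+2/k})$ |

*Table 1: Dimension-free query complexity.*

1. **Why one direction is free.** On a line, two competing hypotheses about the direction of descent suffice at every scale. In the plane, a descent of size $w$ can end at any of $w^2$ places that $\nabla_yf$ does not distinguish.
2. **When sign methods are far from optimal.** Fix $d\ge3$ and a noise profile with $\tau=\sum_{i\ge2}\sigma_i>0$. As $\epsilon\to0$, the lower bound of Tao et al. (2026b) applies to every fixed step size and momentum. When $\sigma_1\gg\tau$, Theorem 1 beats it by a factor $(\sigma_1/\tau)^2$, up to logarithms of this ratio. The same holds for Muon under spiked matrix noise.

## 6 Conclusion

One fixed noisy direction contributes an additive statistical cost and logarithmic factors, while a second raises the dimension-free exponent. Concentrated noise therefore permits savings well beyond those of SignSGD and Muon. These are statements about oracle complexity, and we have not optimized the logarithms. The exact exponent for two or more directions remains open.

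## Appendix A. Analysis for One Noisy Direction

Replace $f$ by $z\mapsto\frac{4L}{\epsilon^2}f(z_{\rm in}+\frac{\epsilon}{2L}z)$. The new function is $1$-smooth with gap at most $N=4L\Delta/\epsilon^2$, and the target becomes $\|\nabla f\|_*\le2$. In Appendices A and C, the symbols $\sigma,\tau$ denote the rescaled noise levels $2\sigma/\epsilon,2\tau/\epsilon$.

### A.1 Construction of Forks

We first record the cost of recovering value differences from gradients.

**Lemma A.1 (Path integration).** Let $z_0,\dots,z_n$ be a polygonal path of length at most $\ell$ whose projection onto $x$ has length at most $\ell_x$. For $a>0$, all differences $f(z_i)-f(z_0)$ can be estimated with $\mathbb E\max_i|\mathrm{error}_i|^2\le a^2$ using
$$O\Big(n+\frac{\ell^{4/3}}{a^{2/3}}+\frac{\tau^2\ell^2+\sigma^2\ell_x^2}{a^2}\Big)$$
queries. With an extra factor $O(\log(2/\delta))$, all errors are at most $a$ with probability $1-\delta$. If $\ell_x=0$, the procedure does not read $g^x$.

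**Branches and forks.** Write $x(z)$ for the first coordinate of $z$. A *branch* of direction $s\in\{+,-\}$ is a sequence of points $z_0,\dots,z_n$ with real labels $\lambda_0=0,\lambda_1,\dots,\lambda_n$, such that
$$s\,(x(z_{i+1})-x(z_i))\in\{0,1\}.$$
Its *tip* is $z_n$, and its *width* is $|x(z_n)-x(z_0)|$. A label records the descent claimed so far. The *height* of $z_i$ is $u_i=f(z_i)+\lambda_i$. The *rise* of a branch, or of a consecutive part of it, is $\max_{i\le i'}(u_{i'}-u_i)$.

A *fork* at $z_0$ is a pair $(P^+,P^-)$ of branches of opposite directions starting at $z_0$.

**Scales.** Fix $w=8^\kappa$ with an integer $\kappa\ge1$. Set $\kappa_0=0$ and
$$\kappa_{j+1}=\min\{\kappa,\ \kappa_j+\lfloor\kappa_j/4\rfloor+1\}.$$
Let $J=O(\log(2\kappa))$ be the first index with $\kappa_J=\kappa$. Define
$$w_j=8^{\kappa_j},\qquad b_j=\frac{w_{j+1}}{w_j}\in[8,\,8w_j^{1/4}],\qquad\gamma=\frac1{60J},\qquad\theta_j=\gamma w_j.$$
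A level-$j$ fork is *broken* if both its branches have rise greater than $\theta_j$.

In this appendix, $\widetilde O$ hides fixed powers of $\log(w/\delta)$. In particular, $3^J$ and $1/\gamma$ are $\widetilde O(1)$. Building and searching one fork uses at most $w^{O(1)}$ estimates. We give each a failure probability $\delta/w^{O(1)}$, so that all are accurate with probability at least $1-\delta$.

**Level zero.** At $z=(x,y)$, compute $\hat q$ with $\|\hat q-\nabla_yf(z)\|_*\le1/4$. This takes $\widetilde O(1+\tau^2)$ queries: form batch means that are each within $1/12$ of $\nabla_yf(z)$ with conditional probability $0.9$, and select one that is within $1/6$ of a majority.

Let $v$ maximize $\langle\hat q,v\rangle$ over $\|v\|\le1$. The two branches go in one step to $z^\pm=(x\pm1,y-v)$, each with label $1$. Smoothness gives
$$\min_\pm f(z^\pm)\le f(z)-\|\nabla f(z)\|_*+\tfrac12+\tfrac12. \tag{1}$$
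Hence the starting point of a broken level-zero fork satisfies $\|\nabla f(z)\|_*<2$.

**Higher levels.** Let $\theta=\theta_j$. Suppose a branch $Q$ starts at the tip of $P$, and this tip has label $\lambda$. To *append* $Q$ to $P$ means to add all points of $Q$, including the first, with their labels increased by $\lambda-4\theta$.

> **Algorithm 1: a level-$(j+1)$ fork at $z_0$.**
>
> **Round 1.** Let $P^\pm$ consist of $z_0$ with label $0$. Build a level-$j$ fork at $z_0$ and append its branches to $P^\pm$.
>
> **Rounds $2,\dots,b_j$.** For $s=+$ and then $s=-$:
>
> 1. Build a level-$j$ fork $Q$ at the tip of $P^s$.
> 2. Let $e$ be the last point of $Q^{-s}$ with $s(x(e)-x(z_0))\ge0$. Let $\mu$ be its label in $Q^{-s}$ plus the tip label of $P^s$.
> 3. Let $z_i$ be the first point of $P^s$ with $x(z_i)=x(e)$. Integrate from $z_i$ to $e$ to estimate $D=f(e)+\mu-u_i$ within $\theta$.
> 4. If the estimate exceeds $4\theta$, append $Q^s$ to $P^s$.
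> 5. Otherwise, delete the points of $P^s$ after $z_i$ and add $e$ with label $\mu-9\theta$. If moreover $i=0$, *restart*: copy $P^s$ to $P^{-s}$, build a level-$j$ fork at $e$, append its branches to $P^\pm$, and end the round.

The point $z_i$ exists because $P^s$ visits every integer offset between its start and its tip. Every integration in Algorithm 1 has $\ell_x=0$, so the construction never reads $g^x$.

**Lemma A.2 (Size and cost).** Whatever the values of the estimates, each branch of a level-$j$ fork has width at most $w_j$, length at most $2^jw_j$, at most $2^{j+1}w_j$ points, and tip label at least $\frac34w_j$. Building the fork takes $\widetilde O(w_j(1+\tau^2))$ queries.

Consequently, a level-$J$ fork at $z$ that is not broken has a tip $z'$ with
$$f(z')\le f(z)-\tfrac34w+\theta_J\le f(z)-\tfrac12w. \tag{2}$$

**Lemma A.3 (Localization).** Suppose a level-$(j+1)$ fork was built with accurate estimates and is broken. Then one of the level-$j$ forks built for it is broken. A search using $\widetilde O(w(1+\tau^2)+\sigma^2)$ further queries finds one, provided its own estimates are accurate.

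### A.2 Proofs of the Upper Bounds

**Proof of Theorem 1.** Let $w$ be the smallest power of $8$ that is at least $\max\{8,\sigma^2/(1+\tau^2)\}$. Set $\delta=1/10$ and $H=\lceil20N/w\rceil$.

*Step 1: Descent phases.* In each of $H$ phases, build a level-$J$ fork at the current point. Use Lemma A.1 to estimate the change in $f$ at each tip, with root-mean-square error at most $w/100$. Move to whichever of the two tips and the current point has the smallest estimated value.

The true change is at most the best of the three true changes plus the two absolute errors. By (2), its expectation is at most
$$-\frac w2\Pr(\text{the fork is not broken})+\frac w{50}.$$
The total decrease is at most $N$. Summing over phases, the fork of a uniformly random phase is not broken with probability at most $2N/(Hw)+1/25\le0.14$.

*Step 2: Output.* Choose a random phase and apply Lemma A.3 at levels $J,\dots,1$ of its fork. Output the starting point of the resulting level-zero fork, or any point if the search cannot proceed. By (1), the output is $2$-stationary with probability at least $1-0.14-\delta>3/4$.

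*Step 3: Cost.* Since $\sigma^2\le w(1+\tau^2)$, each phase and the final search cost $\widetilde O(w(1+\tau^2))$. The total is
$$\widetilde O((N+w)(1+\tau^2))=\widetilde O(N(1+\tau^2)+\sigma^2).$$
The hidden factor is a power of $\log w$. Undoing the rescaling proves the theorem. ∎

**Proof of Theorem 2.** Build one level-$J$ fork at the initial point, with $4N\le w<32N$ and $\delta=1/\sqrt{2N}$. By (2), it must be broken. If its estimates are accurate, the first assertion of Lemma A.3 and (1) show that some queried point is $2$-stationary.

In any case, the initial point is queried, and smoothness bounds its gradient norm by $\sqrt{2N}$. Hence $\mathcal R_T\le3$ in rescaled units. Lemma A.2 bounds the cost, and running the method with $2\epsilon/3$ in place of $\epsilon$ completes the proof. ∎

### A.3 Proofs of Supporting Lemmas

**Proof of Lemma A.1.** Subdivide the path into at most $n+\ell/h+\ell_x/h_x$ segments of length at most $h$ and $x$-length at most $h_x$. For a segment from $z$ to $z+v$, query at a uniformly random point of the segment and take the inner product with $v$. This estimates $f(z+v)-f(z)$ without conditional bias. The conditional variance is at most
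$$\|v\|^4+2\tau^2\|v\|^2+2k^2\sigma^2\|v^x\|_\infty^2.$$
By Doob's inequality,
$$\mathbb E\max_i|\mathrm{error}_i|^2\le4(\ell h^3+2\tau^2\ell h+2k^2\sigma^2\ell_xh_x).$$
Take $h=c\min\{(a^2/\ell)^{1/3},a^2/(\tau^2\ell)\}$ and $h_x=ca^2/(\sigma^2\ell_x)$, reading division by zero as $\infty$. For the high-probability statement, repeat with $a/2$ in place of $a$ and take the median at each vertex. ∎

**Proof of Lemma A.2.** *Labels.* We show by induction that tip labels are at least $(1-14j\gamma)w_j$ and that all labels are at least $-\theta_j$. Both claims hold at level zero.

Appending a branch adds its tip label, less $4\theta$. In step 5 with $i\ne0$, the point $e$ must be the tip of $Q^{-s}$, so that tip label is added, less $9\theta$. A restart loses at most $\theta+9\theta$ at $e$ and then appends a full branch. Each round therefore increases the smaller tip label by at least
$$(1-14j\gamma)w_j-14\theta=(1-14(j+1)\gamma)w_j\ge\tfrac34w_j.$$
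This proves the claim for tips. Labels created in round 1 are at least $-5\theta\ge-\theta_{j+1}$. Later labels are at least $\frac34w_j-15\theta>0$.

*Geometry.* Consider the maximum over the two branches. A round increases the width by at most $w_j$. It increases the length by at most that of two level-$j$ branches, because step 5 replaces a path by a chord. It adds at most one more point than a level-$j$ branch contains. The stated bounds follow by induction.

*Cost.* A round builds at most three level-$j$ forks and makes at most two comparisons. Each comparison has $\ell=\widetilde O(b_jw_j)$, $\ell_x=0$ and $a=\gamma w_j$. It therefore costs
$$\widetilde O(b_j^{4/3}w_j^{2/3}+\tau^2b_j^2)=\widetilde O(w_j(1+\tau^2)).$$
The level-$j$ cost $C_j$ thus satisfies $C_{j+1}/w_{j+1}\le3C_j/w_j+\widetilde O(1+\tau^2)$, and $3^J=\widetilde O(1)$. ∎

**Proof of Lemma A.3.** Write $\theta=\theta_j$ and fix a final branch $P^s$. Divide it into consecutive *pieces*: its starting point, the single points added in step 5, and the surviving prefixes of appended branches. Call pieces of the last kind *runs*.

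Every run comes either from step 4 or from the *opening fork*. This is the fork built at the last restart, or in round 1 if there was no restart. We use two facts.

- **(F1)** From the last point of a piece to the first point of the next, $x$ is unchanged and the height drops by at least $4\theta$. For an append, this is the definition. In step 5, accuracy gives $D\le5\theta$, and the height changes by $D-9\theta$.
- **(F2)** If a run was appended in step 4, then $D>3\theta$ at that step. Everything preceding the run has remained unchanged since then, because the algorithm deletes only suffixes or replaces a whole branch.

*Step 1: Find a run with large rise.* Estimate all heights on $P^s$, relative to the first, within $\theta_{j+1}/8$. The pair $p<p'$ with the largest estimated increase satisfies $u_{p'}-u_p>\theta_{j+1}/2\ge4\theta$.

Restrict the pieces to the indices in $[p,p']$, obtaining $n\le b_j+2$ pieces. Put $v_0=u_p+4\theta$, and let $v_r$ be the last height of the $r$-th piece. Then $v_n>v_0$.

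Now bisect the range of pieces. At each stage, estimate the average increment of $v$ on each half within $\eta=\theta/(2\lceil\log_2n\rceil+2)$, and keep the half with the larger estimate. The true average falls by at most $2\eta$ per stage. We end at a piece with $v_r-v_{r-1}\ge-\theta$. Its first height is at most $v_{r-1}-4\theta$, by (F1) or the definition of $v_0$. It therefore belongs to a run with rise at least $3\theta$.

*Step 2: Find such a run with none shortly before it.* Assign a piece with first point $z$ to the cell numbered $\lfloor|x(z)-x(z_0)|/(2w_j)\rfloor$. The pieces in a cell are consecutive and have total $x$-length at most $3w_j$.

To inspect a cell, estimate its relative heights within $\theta/4$ and *mark* each run whose estimated rise exceeds $3\theta/2$. A marked run has rise greater than $\theta$. An unmarked piece has rise at most $2\theta$.

Cell $-1$ is empty, and the cell found in Step 1 contains a marked run. Binary search therefore finds a cell $c$ containing a marked run such that cell $c-1$ contains none. Let $R$ be the first marked run in cell $c$.

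*Step 3: Identify the broken fork.* Suppose $R$ was appended in step 4 from the fork $Q$. Then $Q^s$ has rise greater than $\theta$. Let $z_i,e,\mu,D$ be the objects used at that step, and let $u_{\rm tip}$ be the height of the point just before $R$.

The point $z_i$ is within $x$-distance $w_j$ of the start of $R$. Its piece starts within $2w_j$ of the start of $R$, and hence lies in cell $c-1$ or $c$. All pieces from that one up to the predecessor of $R$ are therefore unmarked. The first contributes at most $2\theta$ to $u_{\rm tip}-u_i$. By (F1), each later one contributes at most $-4\theta+2\theta$. Thus $u_{\rm tip}-u_i\le2\theta$, and (F2) gives
$$f(e)+\mu-u_{\rm tip}=D-(u_{\rm tip}-u_i)>\theta.$$
The left side is the increase in height along $Q^{-s}$ from its start to $e$. Hence $Q$ is broken.

Perform this search for both values of $s$. If neither search ends at a run from step 4, then both branches of the opening fork have rise greater than $\theta$, and that fork is broken. Running the same argument with exact heights proves the existence assertion.

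*Step 4: Cost.* We call Lemma A.1 $O(\log w)$ times. In every call, the length and number of vertices are $\widetilde O(w_{j+1})$, and the accuracy $a$ satisfies $w_j/a=\widetilde O(1)$ and $\ell_x/a=\widetilde O(1)$. In the bisection, the last relation holds because $r$ pieces have $x$-length at most $rw_j$ and require accuracy $r\eta$. Each call thus costs $\widetilde O(w(1+\tau^2)+\sigma^2)$. ∎

## Appendix B. Analysis for the Lower Bound

### B.1 The Hard Instance

Fix $w\ge4$ and an integer $n\ge1$. Put $m_j=10wj\,e_1\in\mathbb R^k$ for $j\le n+1$. For $j\le n$, draw independent targets $a_j$ uniformly from $m_j+[-w,w]^k$. The boxes $\Omega_j=m_j+[-3w,3w]^k$ are disjoint.

**Wells and hidden slopes.** Let $h$ be the Huber function, with $h(0)=0$ and $h'(t)=\max\{-1,\min\{t,1\}\}$. Let $\chi:\mathbb R^k\to[0,1]$ be smooth, equal to $1$ on $[-2,2]^k$, and supported in $[-3,3]^k$. Define
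$$\rho_j(x)=\sum_{i=1}^kh\big((|x_i-m_{j,i}|-w)_+\big),\qquad\phi_j(x)=\chi\Big(\frac{x-m_j}w\Big)\sum_{i=1}^kh(x_i-a_{j,i}),$$
and let $\phi=\sum_j\phi_j$. We have $\|\nabla\phi\|_\infty\le C_0$ for a constant $C_0$. With $K=C_0+1$,
$$\|\nabla(\phi+K\rho_j)(x)\|_\infty\ge1\qquad\text{whenever }\|x-a_j\|_\infty\ge1. \tag{3}$$
Indeed, if $\|x-m_j\|_\infty\ge w+1$, the term $K\rho_j$ dominates. Otherwise the cutoff equals $1$ near $x$. In a coordinate with $|x_i-a_{j,i}|\ge1$, we then have $\partial_i\phi=\pm1$, and $\partial_i\rho_j$ is zero or has the same sign.

**Switches.** Choose smooth scalar functions as follows.

- The function $\vartheta$ takes values in $[0,1]$, vanishes for $|t|\le w$, and equals $1$ for $|t|\ge2w$. It has $\vartheta'=O(1/w)$ and $\vartheta''=O(1/w^2)$.
- The function $\Phi$ is fixed, odd and nondecreasing. It has $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$.
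- The function $\Gamma$ is odd, with $0\le\Gamma'\le M$ and $\Gamma''=O(M)$. It has $\Gamma'=M$ for $1\le|t|\le2w$, and $\Gamma'=0$ for $|t|\le1/2$ or $|t|\ge2w+1$.

For $t\in\mathbb R^n$, with the convention $\vartheta(t_0)=1$, set
$$\psi(x,t)=\phi+K\rho_1+K\sum_{j=1}^n\vartheta(t_j)(\rho_{j+1}-\rho_j)-\sum_{j=1}^n\Gamma(t_j)-\sum_{j<n}\vartheta(t_{j+1})\Phi(t_j),$$
$$\nu(x,t)=-c_0\sum_{j=1}^n\vartheta(t_{j-1})\,\chi(2(x-a_j))\,\Phi(t_j).$$
Choose the constant $c_0\le1/2$ so that $\|\nabla_x\nu\|_\infty\le1/2$. Since $|\rho_{j+1}-\rho_j|\le10w$, the terms other than $\Gamma$ contribute at most a constant $C_1$ to $|\partial_{t_j}(\psi+\nu)|$. Set $M=C_1+1$.

**Hidden coordinates.** Let $y=(y^1,\dots,y^n)\in(\mathbb R^{d_0})^n$, and draw independent uniform indices $I_j\in\{1,\dots,d_0\}$. Let $\omega$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R=C_2w$, with $C_2\ge8$ a large constant, put
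$$t_j(y)=\omega(\|y^j\|_2/R)\,y^j_{I_j},\qquad F(x,y)=(\psi+\nu)(x,t(y))+\frac12\sum_j(\|y^j\|_2-R/2)_+^2.$$
The initial point is $(m_1,0)$.

**Lemma B.1 (Geometry).** The function $F$ is $O(1)$-smooth and has initial gap $O(nw)$. If $|t_n(y)|<1$, then $\|\nabla F(x,y)\|_*\ge c_0/2$.

**Proof.** At any $x$, only $O(1)$ of the functions $\phi_j$, $\rho_{j+1}-\rho_j$ and $\chi(2(x-a_j))$ have nonzero derivatives. The Hessian of $\psi+\nu$, which exists almost everywhere, therefore has $O(1)$ nonzero entries per row, each of size $O(1)$.

The maps $t_j$ act on disjoint blocks and have bounded first and second derivatives. Also, $\partial_{t_j}(\psi+\nu)=O(1)$. This proves smoothness. The gap bound follows because $\phi,\rho_1\ge0$, the initial value is $O(w)$, and each remaining summand of $\psi+\nu$ is $O(w)$ in magnitude.

Now suppose $|t_n|<1$. If $1\le|t_j|\le2w$ for some $j$, then $|\partial_{t_j}(\psi+\nu)|\ge1$. Otherwise each switch is *off*, meaning $|t_j|<1$, or *on*, meaning $|t_j|>2w$. There are two cases.

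- If some $j$ is off and $j+1$ is on, then $\partial_{t_j}(\psi+\nu)\le-1$.
- Otherwise exactly the switches before some $j\le n$ are on, and the $x$-dependent part of $\psi$ is $\phi+K\rho_j$. If $\|x-a_j\|_\infty\le1$, then $\partial_{t_j}(\psi+\nu)\le-c_0$. If not, (3) gives $\|\nabla_x(\psi+\nu)\|_\infty\ge1/2$.

It remains to transfer a bound $|\partial_{t_j}(\psi+\nu)|\ge c_0$, with $|t_j|\le2w$, to $F$. If $\|y^j\|_2\ge R$, the penalty gives $\|\nabla_{y^j}F\|_2\ge R/2-O(1)\ge1$. Otherwise
$$\nabla_{y^j}F=\partial_{t_j}(\psi+\nu)\,e_{I_j}+\alpha y^j,$$
where $\alpha=0$ unless $\|y^j\|_2>R/2$. In the latter case, $|y^j_{I_j}|\le2w\le\|y^j\|_2/2$. The component of $\nabla_{y^j}F$ orthogonal to $y^j$ then has norm at least $c_0/2$. ∎

**Oracle.** Write $\tilde\nu(x,y)=\nu(x,t(y))$, so that $\|\nabla\tilde\nu\|_2\le C_3$. With fresh $\zeta\sim\mathrm{Bernoulli}(p)$ and $G\sim\mathcal N(0,SI_k)$, return
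$$\nabla(F-\tilde\nu)+\frac\zeta p\nabla\tilde\nu+(G,0). \tag{4}$$
This is unbiased. Its total variance in $y$ is at most $C_3^2(1/p-1)$. Its variance in each coordinate of $x$ is at most $S+C_3^2(1/p-1)$.

### B.2 Proof of Theorem 3

Treat the output as one more query, and let $T$ be the total number of queries. A query *hits* target $j$ if $\|x-a_j\|_\infty\le2$ and $\zeta=1$. Such a query lies in $\Omega_j$.

*Step 1: All targets must be hit.* Consider an idealized oracle with a counter $r$, initially $0$. At each query, it first increments $r$ if target $r+1$ is hit. It then answers by (4), with the functions $t_i$ replaced by zero for $i>r$.

While $i>r$, the interaction does not use $I_i$. For any $y^i$, at most $64R^2$ values of $I_i$ give $|t_i|>1/4$. Hence, except with probability $64R^2nT/d_0$, every query has $|t_i|\le1/4$ for all $i>r$, where $r$ is the updated counter. Choose $d_0$ so that this probability is at most $1/8$.

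At such a query, the real and idealized answers agree. Indeed, $\Gamma(t_i)$ and $\vartheta(t_i)$ vanish locally for $i>r$. The only remaining term involving these switches is term $r+1$ of $\nu$. It contributes only when target $r+1$ is hit, which cannot be the case after the counter update. By Lemma B.1, the gradient norm is at least $c_0/2$ as long as $r<n$.

*Step 2: Each target is expensive.* Work with the idealized oracle. Let $E_j$ be the event that target $j$ is hit by one of the first $q$ queries in $\Omega_j$.

Compare with a reference interaction that omits $\phi_j$ and term $j$ of $\nu$, and never advances the counter to $j$. Its queries are independent of $a_j$. There, $E_j$ has probability at most $qp(2/w)^k$.

Fix all targets, all hidden indices and the algorithm's seed, and include the variables $\zeta$ in the transcript. Stop both interactions, before the answer is given, at the first hit of target $j$ or the $q$-th query in $\Omega_j$. Until then, their answers differ only by the Gaussian mean shift $\nabla\phi_j(x)$ at queries in $\Omega_j$. The KL divergence is thus at most $qkC_0^2/(2S)$. Pinsker's inequality and averaging give
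$$\Pr(E_j)\le qp(2/w)^k+\sqrt{qkC_0^2/(4S)}.$$

Suppose $w^k/p=O(S)$. Then $q=\lfloor cw^k/p\rfloor$ makes this at most $1/16$ for a small constant $c$. By Markov's inequality, with probability at least $7/8$ at most half of the events $E_j$ occur. In that case, hitting all targets takes at least $n(q+1)/2$ queries.

Together with Step 1, this shows that if $T<n(q+1)/2$, then all queried gradients have norm at least $c_0/2$ with probability at least $3/4$.

*Step 3: Scale restoration.* Let $C_4$ bound the smoothness constant of $F$, and put $\lambda=4\epsilon/c_0$. Use the objective $\frac{C_4\lambda^2}LF(\frac{L}{C_4\lambda}z)$, translated to the prescribed initial point, and multiply (4) by $\lambda$. This objective is $L$-smooth, its gap is $O(\epsilon^2nw/L)$, and the gradient bound becomes $2\epsilon$. Choose
$$\frac1p=1+\frac{\tau^2}{2C_3^2\lambda^2},\qquad S=\frac{\sigma^2}{2\lambda^2},$$
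$$w=4\min\Big\{\Big(\frac\sigma{\tau+\epsilon}\Big)^{2/k},\frac{c'L\Delta}{\epsilon^2}\Big\},\qquad n=\Big\lfloor\frac{4c'L\Delta}{\epsilon^2w}\Big\rfloor.$$
For small $c'$ and $c_k$, both assumptions hold, $w\ge4$, $n\ge1$, and $w^k/p=O(S)$. Moreover,
$$n(q+1)=\Omega\Big(\frac{(\tau+\epsilon)^2L\Delta}{\epsilon^4}\,w^{k-1}\Big).$$
Averaging over the targets and indices yields a fixed hard instance.

*Step 4: The case $\tau=0$.* Here $p=1$, so the noise is additive Gaussian. Let $d'=nd_0$, and define $A:\mathbb R^{2^{d'}}\to\mathbb R^{d'}$ by $Av=2^{-d'}\sum_{\varepsilon\in\{\pm1\}^{d'}}v_\varepsilon\varepsilon$. Khintchine's inequality gives
$$\|g\|_2/\sqrt3\le\|A^\top g\|_1\le\|g\|_2.$$
Thus $F(x,Av)$ is $O(1)$-smooth in $\ell_\infty$, has the same gap, and satisfies the gradient bound up to a factor $\sqrt3$. Its oracle can be simulated from (4), so the lower bound transfers after adjusting constants. ∎

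## Appendix C. Analysis for Two Noisy Directions

**Proof of Theorem 5.** Use the rescaling of Appendix A. Let $w\ge2$ be a power of two with $w^5\asymp\sigma^2/(1+\tau^2)$. We describe one phase, starting from $z_0=(x_0,y_0)$, assuming that all estimates are accurate and no queried point is $2$-stationary.

*Step 1: Exploration.* Set $Z_0=\{z_0\}$. For $t=1,\dots,w$, each point of $Z_{t-1}$ produces four children $(x+s,y-v)$, where $s\in\{\pm1\}^2$ and $v$ is chosen as at level zero. Inequality (1) holds for the best child.

At most four children share a value of $x$. Compare them within $1/4$ by Lemma A.1, and keep the one with the smallest estimate in $Z_t$. Then $\min_{Z_t}f\le\min_{Z_{t-1}}f-1/2$. There are $O(w^3)$ expansions and comparisons, and each comparison spans distance at most $2w$. The total cost is $\widetilde O(w^5(1+\tau^2))$.

*Step 2: Selection.* Join each integer offset in $[-w,w]^2$ to zero by rounding its coordinates toward zero to multiples of $2,4,\dots,2w$. At each dyadic scale $\ell$, this creates $O((w/\ell)^2)$ edges of length at most $\ell$.

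Integrate $f(x_0+\cdot\,,y_0)$ along every edge to accuracy $cw/\log w$. By Lemma A.1, each scale costs $\widetilde O(w^2+\sigma^2+\tau^2)$. One more integration at fixed $x$ reaches each point of $Z_w$. We obtain all values on $Z_w$, relative to $f(z_0)$, within $w/8$. Moving to the point with the smallest estimate decreases $f$ by at least $w/4$.

*Step 3: Total cost.* Such a decrease cannot occur in $\lfloor4N/w\rfloor+1$ consecutive phases. A $2$-stationary point is therefore queried within
$$\widetilde O\big((N/w+1)\sigma^2\big)=\widetilde O\big(N\sigma^{8/5}(1+\tau)^{2/5}+\sigma^2\big)$$
queries. Taking the total failure probability to be $1/\sqrt{2N}$ bounds $\mathcal R_T$ as in the proof of Theorem 2. ∎
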